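# Solvability of Weighted Stochastic Riccati Equations Beyond Small Sensitivity Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper establishes existence theorems for the weighted stochastic Riccati (WSR) equations of Ito, Fujimoto, and Tadokoro, which yield optimal controllers for linear systems with independent and identically distributed (i.i.d.) matrices. The available existence theorem requires mean-square (MS) stabilizability and a sensitivity parameter $\theta$ in an unspecified neighborhood of zero. Leaving this neighborhood is difficult because the weight depends on the unknown solution. We address this difficulty by combining a priori estimates with the fixed-point index. For the exponential weight of risk-sensitive linear (RSL) control, a solution exists for every $\theta<0$, without stabilizability, if the parameter density is bounded away from zero near the origin and has a polynomial envelope with a finite second moment. For MS stabilizable systems with nondegenerate Gaussian parameters, there are at least two solutions for each positive $\theta$ below an explicit threshold, and none above a second explicit threshold. For weights with a prescribed bound on the ratio of their extreme values, we characterize when the whole class is solvable. This gives matrix inequalities that certify solvability for robust RSL control, including the numerical example of the original study.

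## 1 Introduction

Linear systems with i.i.d. matrices model multiplicative noise, random sampling, and unreliable communication. Their risk-neutral theory is well understood: for positive definite cost matrices, the stochastic Riccati equation has a positive definite solution exactly when the system is MS stabilizable, and that solution is unique (De Koning, 1982).

Risk-sensitive control under additive Gaussian noise also leads to Riccati equations, which can break down when risk aversion is too strong (Jacobson, 1973; Whittle, 1981). For i.i.d. matrices, Ito et al. (2019) obtained RSL controllers by reweighting the parameter distribution. Ito et al. (2025) extended this idea to general weights over an infinite horizon, introducing the WSR equations and robust RSL (RRSL) control. All comparisons below refer to the arXiv version of that study.

Its Theorem 1 converts a positive definite solution to the WSR equations into an optimal controller. However, existence of such a solution is guaranteed only locally. Its Theorem 2 assumes MS stabilizability and smoothness, and gives a solution, unique within a preassigned bounded set, for sufficiently small $|\theta|$. Its Theorem 3 assumes that an iteration converges. Neither theorem certifies in advance that a chosen $\theta\ne0$ is admissible.

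To our knowledge, related work does not close this gap. Coppens et al. (2020) treat multiplicative noise through a fixed ambiguity set. Shida and Ito (2026) derive a mean–variance Riccati equation for additive noise and assume that it is solvable. Levy and Zorzi (2016) give an explicit parameter range for risk-sensitive filtering. Brouwer's theorem has been applied to a Riccati eigenvalue problem (Jia et al., 2025) and to time-inconsistent control (Chen et al., 2026). In the WSR equations, the distribution of the system matrices changes with the unknowns, so different estimates are needed.

The contributions of this paper are the following.

1. **Risk-seeking control:** The RSL equations are solvable for every $\theta<0$ under either a density condition or a unimodality condition (Theorem 1). MS stabilizability is not needed.
2. **Risk-averse control:** Under MS stabilizability and an integrability condition, the RSL equations are solvable on an explicit interval of positive $\theta$. For distributions with full support, a second solution exists on that interval, and no solution exists beyond an explicit bound (Theorem 2).
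3. **General weights:** If the weighted second moments are bounded and continuous, it suffices that their limits at infinity are stabilizable. This yields an exact criterion for the class of weights with a bounded ratio, and explicit tests for RRSL control (Theorem 3 and Corollary 2).
4. **Uniqueness and convergence:** For RRSL control with MS stabilizability, finite fourth moments, and small $|\theta|$, the solution is globally unique and the WSR iteration converges to it (Theorem 4).

Section 2 states the problems, and Sections 3 and 4 address them. Section 5 gives examples, and Section 6 concludes. The longer proofs are in the Appendix.

**Notation:**

- $\|\cdot\|$: the Euclidean or Frobenius norm
- $\succ$, $\succeq$: the definite and semidefinite orders on symmetric matrices
- $\mathrm E$, $\mathrm E_q$: expectations under the true distribution $p$ and under another distribution $q$

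## 2 Problem setting

### 2.1 Target systems

Consider
$$x_{t+1}=A_tx_t+B_tu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m. \tag{1}$$
The matrices $\Lambda_t=[A_t\ B_t]$ are i.i.d. copies of $\Lambda=[A\ B]$, which has $d:=n(n+m)$ entries. Its distribution $p$ satisfies $\mathrm E\|\Lambda\|^2<\infty$. A density is assumed only where stated.

For a gain $K$, put $M_K:=A-BK$. For a distribution $q$ with finite second moment $S=\mathrm E_q[\mathrm{vec}\Lambda\,(\mathrm{vec}\Lambda)^\top]$, put
$$\mathcal T_{S,K}(P):=\mathrm E_q[M_K^\top PM_K].$$
This expression is linear in $S$ and order preserving in $P$. The feedback $u=-Kx$ is MS stabilizing under $q$, meaning that $\mathrm E_q\|x_t\|^2\to0$ for all $x_0$, if and only if $\mathcal T_{S,K}(P)\prec P$ for some $P\succ0$ (De Koning, 1982). We call $S$, or $q$, *stabilizable* if such a pair $(K,P)$ exists.

### 2.2 Main problems

A *weight* is a measurable function $w(\Lambda)\ge0$ with $\mathrm Ew=1$. Given $Q\succ0$ and $R\succ0$, the weighted cost of a measurable feedback $u$ is
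$$J_\infty(u,x_0):=\sum_{t=0}^\infty\mathrm E\Big[\prod_{j=0}^t w(\Lambda_j)\,\big(x_t^\top Qx_t+u(x_t)^\top Ru(x_t)\big)\Big].$$
It is the ordinary quadratic cost under the distribution $q=wp$. A *desired weight* $w_{\rm d}(\Lambda;\theta,u,J)$ is a weight that depends on $\theta$, a controller $u$, and a cost function $J$, and that equals 1 at $\theta=0$. The first problem is that of Ito et al. (2025).

**Problem 1 (Controller design):** Given $w_{\rm d}$ and $\theta$, find $u_*$, a finite function $J_*$, and a weight $w$ with $\mathrm E[w\|\Lambda\|^2]<\infty$ such that
$$J_*(x_0)=J_\infty(u_*,x_0)=\min_uJ_\infty(u,x_0)\ \text{ for all }x_0,\qquad w=w_{\rm d}(\cdot\,;\theta,u_*,J_*).$$

The two principal desired weights depend on the predictive cost of a random reference state. We assume that its second moment $\Sigma$ is positive definite. For $u(x)=-Lx$ and $J(x)=x^\top\Pi x$, the predictive cost is
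$$J_{\rm E}=Y+\operatorname{tr}\big(\Sigma(Q+L^\top RL)\big),\qquad Y:=\operatorname{tr}(\Sigma M_L^\top\Pi M_L).$$
We abbreviate $s:=\operatorname{tr}(\Sigma\Pi)$ and $s_Q:=\operatorname{tr}(\Sigma Q)$.

**Example 1 (RSL control).** The weight is $w_{\rm d}=e^{\theta Y}/Z$, defined when $Z:=\mathrm Ee^{\theta Y}<\infty$.

**Example 2 (RRSL control).** For $\theta>-1$ and $\alpha,\beta\in\mathbb R$, the weight is
$$w_{\rm d}\propto1+\frac{\theta}{1+\exp(-\alpha J_{\rm E}+\beta\,\mathrm EJ_{\rm E})}.$$

**Problem 2 (Stability analysis):** Give explicit conditions under which $u_*$ is MS stabilizing under $p$.

## 3 Proposed method: solution to Problem 1

Section 3.1 shows that Problem 1 is equivalent to the WSR equations. Sections 3.2–3.4 study their solvability.

### 3.1 Equivalence with the WSR equations

For $\Pi\succeq0$ and a distribution $q$ with second moment $S$, define
$$G_S(\Pi):=(R+\mathrm E_q[B^\top\Pi B])^{-1}\mathrm E_q[B^\top\Pi A],$$
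$$F_S(\Pi):=Q+\mathrm E_q[A^\top\Pi A]-\mathrm E_q[A^\top\Pi B]\,G_S(\Pi).$$

**Definition 1 (WSR equations; Ito et al., 2025).** Let $S(\Pi,L)$ be the second moment of $q=w_{\rm d}p$, where $w_{\rm d}$ is evaluated at $u(x)=-Lx$ and $J(x)=x^\top\Pi x$. A *solution* is a pair $(\Pi,L)$ such that $\Pi\succ0$, $S(\Pi,L)$ is finite, and
$$(\Pi,L)=H(\Pi,L):=\big(F_{S(\Pi,L)}(\Pi),\ G_{S(\Pi,L)}(\Pi)\big). \tag{2}$$

Since $F_S(\Pi)\succeq Q$, all solutions lie in $\mathcal X:=\{(\Pi,L):\Pi\succeq Q\}$.

**Proposition 1 (Equivalence).** The solutions to Problem 1 are exactly $u_*(x)=-Lx$ and $J_*(x)=x^\top\Pi x$, with the associated weight, where $(\Pi,L)$ solves (2).

*Proof.* See Appendix B.

**Remark 1 (Contribution of Proposition 1).** Sufficiency is Theorem 1 of Ito et al. (2025). The converse transfers our nonexistence and uniqueness results to Problem 1, where nonlinear controllers are allowed.

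### 3.2 Risk-seeking RSL control

**Assumption 1.** At least one of the following conditions holds.

(i) $\Lambda$ has a density $f$ that is bounded away from zero on a ball about the origin. Moreover, $f(\Lambda)\le c_1(1+\|\Lambda\|)^{-d-2-\varepsilon}$ for some $c_1,\varepsilon>0$.

(ii) There exist a gain $K$, numbers $\nu\ge0$ and $\gamma\in[0,1)$, and a measurable matrix function $N(B)$ with $N(B)\Sigma N(B)^\top\preceq\gamma^2\Sigma$ such that $X:=A-BK-N(B)$ satisfies
$$r\mapsto r^\nu\,\mathrm E[g(rX,B)]\ \text{ is nondecreasing on }(0,\infty) \tag{3}$$
for every bounded measurable $g\ge0$.

Condition (i) covers every nondegenerate Gaussian distribution. Property (3) is the generalized unimodality of Olshen and Savage (1970), taken conditionally on $B$. It holds with $K=0$ and $N=0$ when $A$ is independent of $B$ and log-concave, with zero in the relative interior of its support (Lemma 3). The distribution of $B$ is then arbitrary.

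**Theorem 1 (Solvability for every negative parameter).** Suppose that Assumption 1 holds. For the RSL weight and every $\theta<0$, the solution set of (2) is nonempty and compact. Under (i), all solutions satisfy $s\le2s_Q+C/|\theta|$, where $C$ depends only on $f$ and $\Sigma$. Under (ii), they satisfy
$$s\le\frac{s_Q+\operatorname{tr}(\Sigma K^\top RK)+\nu/|\theta|}{1-\gamma^2}. \tag{4}$$
If $K=0$ and $N=0$, this improves to $s\le s_Q+\nu/(2|\theta|)$.

**Corollary 1 (Exact condition for log-concave parameters).** Let $B$ be deterministic, and let $A$ have a log-concave density on an affine subspace. If $(A_0,B)$ is stabilizable for some $A_0$ in the support of $A$, then there is $\Sigma\succ0$ for which the RSL equations are solvable for all $\theta<0$, $Q\succ0$, and $R\succ0$. Otherwise, (2) has no solution for any desired weight and any $\theta$.

*Proof.* Both statements are proved in Appendix C.

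**Remark 2 (Contribution of Theorem 1).** A neighborhood of zero is replaced by the entire negative half-line, and stabilizability under $p$ is removed. Section 5.2 shows that MS stability cannot replace Assumption 1 for general distributions.

### 3.3 Risk-averse RSL control

**Assumption 2.** The distribution $p$ is stabilizable, and the set
$$\mathcal D:=\{W\succeq0:\mathrm E\exp((\mathrm{vec}\Lambda)^\top W\,\mathrm{vec}\Lambda)<\infty\}$$
is relatively open in the positive semidefinite cone.

Openness holds for Gaussian distributions and for distributions with bounded support. Under Assumption 2, there exist $K$, $P\succeq Q+K^\top RK$, $\tau>0$, and $\rho\in[0,1)$ such that
$$\log\mathrm E\exp(\tau\,x^\top M_K^\top PM_Kx)\le\tau\rho\quad\text{whenever }x^\top Px=1, \tag{5}$$
as shown in Appendix D. Define
$$\ell:=-\log\inf_{\|U\|=1}p\big(|\operatorname{tr}(U^\top\Lambda)|>\sqrt{2n}\big),\qquad\theta_1:=\frac{\tau(1-\rho)^2}{4\operatorname{tr}(\Sigma P)},\qquad\theta_2:=\frac{\ell}{2s_Q}.$$
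If $p$ has full support, then $\ell<\infty$, because the probability above is positive and lower semicontinuous on the unit sphere.

**Theorem 2 (Existence, multiplicity, and breakdown).** Consider the RSL weight with $\theta>0$.

(i) Under Assumption 2, for each $\theta<\theta_1$ there is a solution with $\Pi\preceq2P/(1-\rho)$.

(ii) If $\ell<\infty$, every solution satisfies $s\le\ell/\theta-s_Q$. In particular, there is no solution for $\theta>\theta_2$.

(iii) If Assumption 2 holds and $\ell<\infty$, then for each $\theta<\theta_1$ there is a second solution, which satisfies $s>\tau(1-\rho)/(2\theta)$.

*Proof.* See Appendix D.

**Remark 3 (Contribution of Theorem 2).** The second solution has size of order $1/\theta$. Hence the restriction to a bounded set in the uniqueness theorem of Ito et al. (2025) cannot be dropped, however small $\theta>0$ is.

**Remark 4 (Order of the thresholds).** Let $\Lambda=\bar\Lambda+\sigma\Xi$, where $\Xi$ is standard Gaussian and $\bar\Lambda$ is a stabilizable pair. For suitable $K$ and $P$, the quadratic form in (5) is at most $\rho_1+C\sigma^2\|\Xi\|^2$ with $\rho_1<1$. For small $\sigma$, (5) therefore holds with $\tau=1/(4C\sigma^2)$ and $\rho=(1+\rho_1)/2$. The Gaussian tail gives $\ell=O(\sigma^{-2})$. Thus both thresholds have order $\sigma^{-2}$ as $\sigma\to0$.

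### 3.4 General weights and RRSL control

For $\kappa\ge1$, let $\mathcal W_\kappa$ be the set of weights satisfying $a\le w\le\kappa a$ almost surely for some $a>0$.

**Theorem 3 (Solvability for general weights).** Fix $\theta\ne0$.

(i) Suppose that $S(\Pi,L)$ is bounded and continuous on $\mathcal X$, and that every limit of $S(\Pi_k,L_k)$ with $\|\Pi_k\|\to\infty$ is stabilizable. Then the solution set of (2) is nonempty and compact.

(ii) Equation (2) is solvable for every desired weight with values in $\mathcal W_\kappa$ and continuous $S(\Pi,L)$ if and only if $wp$ is stabilizable for every $w\in\mathcal W_\kappa$.

**Corollary 2 (Tests for RRSL control).** Let $\theta>-1$ and $\kappa:=\max\{1+\theta,(1+\theta)^{-1}\}$. Write $\bar M_K:=\mathrm EM_K$ and $\tilde M_K:=M_K-\bar M_K$. The RRSL equations are solvable for all $\alpha,\beta,\Sigma,Q,R$ if some $K$ and $P\succ0$ satisfy either
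$$\kappa\,\mathrm E[M_K^\top PM_K]\prec P \tag{6}$$
or
$$\frac{(\kappa+1)^2}{4\kappa}\bar M_K^\top P\bar M_K+(\kappa+1)\,\mathrm E[\tilde M_K^\top P\tilde M_K]\prec P. \tag{7}$$

*Proof.* Both statements are proved in Appendix E.

**Remark 5 (Contribution of Theorem 3).** No smoothness, common gain, or common Lyapunov matrix is required. For instance, if $p$ has compact support and every distribution on that support is stabilizable, the RSL equations are solvable for all real $\theta$. For $\theta>0$, the factor $\kappa$ in (6) cannot be reduced (Section 5.3).

**Theorem 4 (Global uniqueness and convergence).** Consider the RRSL weight. Suppose that $p$ is stabilizable and $\mathrm E\|\Lambda\|^4<\infty$. For sufficiently small $|\theta|$, (2) has exactly one solution. The iteration $(\Pi_{k+1},L_{k+1})=H(\Pi_k,L_k)$ converges to it geometrically from every $\Pi_0\succeq0$ and every $L_0$.

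*Proof.* See Appendix F.

**Remark 6 (Contribution of Theorem 4).** In this regime, the bounded set in Theorem 2 and the convergence hypothesis in Theorem 3 of Ito et al. (2025) are both removed.

## 4 Proposed method: solution to Problem 2

Every solution satisfies $\mathcal T_{S,L}(\Pi)\prec\Pi$, so it is MS stabilizing under its own distribution $q$ (Ito et al., 2025, Theorem 6). Stability under $p$ needs a further condition.

**Proposition 2 (MS stability).** Let $(\Pi,L)$ solve (2) with a weight $w\ge a>0$. If $(1-a)\Pi\prec Q+L^\top RL$, then $u=-Lx$ is MS stabilizing under $p$. This applies to the solution in Theorem 2 (i) whenever $\theta\tau P\prec\theta_1Q$.

*Proof.* Identity (9) in Appendix A, with $K=L$ and $\eta=1$, gives
$$a\,\mathrm E[M_L^\top\Pi M_L]\preceq\Pi-Q-L^\top RL\prec a\Pi.$$
For the RSL weight, (12) in Appendix D allows $a=e^{-\theta s}$. The bound in Theorem 2 (i) then gives $(1-a)\Pi\preceq\theta s\Pi\preceq(\theta/\theta_1)\tau P$. ∎

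## 5 Numerical examples

The following calculations use exact expectations and involve no simulation.

### 5.1 The plant of Ito et al.

Let $Q=3I$, $R=1$, $\Sigma=I$, and
$$\mathrm EA=\begin{bmatrix}0.97&-0.03\\0.1&1.03\end{bmatrix},\qquad\mathrm EB=\begin{bmatrix}0.005\\0.01\end{bmatrix}.$$
The entries of $A$ are normal and those of $B$ are Laplace. Each standard deviation is one tenth of the absolute mean. We take the six entries to be independent.

We verify (7) for $\kappa=2$. Put $K=[-120\ \ 160]$, $z=x_1-x_2/2$, $e=x_2-x_1$, and $x^\top Px=z^2+e^2/2$, where $x_1,x_2$ are the components of $x$. Then
$$x^\top\bar M_K^\top P\bar M_Kx=(0.75z-0.17e)^2+\tfrac12(0.25e-0.02z)^2,$$
$$x^\top\mathrm E[\tilde M_K^\top P\tilde M_K]x\le0.0142(2z+e)^2+0.008(2z+2e)^2+0.01125(0.8z+2e)^2.$$
Subtracting $9/8$ times the first expression and 3 times the second bound from $x^\top Px$ leaves
$$0.0789625z^2-0.1779ze+0.15873125e^2,$$
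which is positive definite. The RRSL equations are therefore solvable for all $\theta\in[-1/2,1]$. This includes the values $0.2$, $0.5$, and $1$, which the original study examined only numerically.

For the RSL weight, Lemma 3 gives (3) with $X=A$ and $\nu=4+400/4=104$. For every $\theta<0$, a solution exists and satisfies $\operatorname{tr}\Pi\le6+52/|\theta|$.

### 5.2 Solvability versus stabilizability

Let $n=2$, $B=0$, and $Q=\Sigma=I$. Let $A=\operatorname{diag}(2,0)$ with probability $\epsilon$, and $A=\begin{bmatrix}0&3\\0&0\end{bmatrix}$ otherwise. The system is MS stable exactly when $\epsilon<1/4$. With $\pi:=\Pi_{11}$, the RSL equations become $L=0$, $\Pi_{12}=0$, and
$$\pi=1+4q_1\pi,\qquad\Pi_{22}=1+9(1-q_1)\pi,\qquad q_1=\frac{\epsilon}{\epsilon+(1-\epsilon)e^{5\theta\pi}}.$$

For $\epsilon=1/5$ and $\theta\le-\frac15\log\frac43$, we have $q_1\ge1/4$ for all $\pi\ge1$. There is no solution although the system is MS stable.

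For $\epsilon=1/2$ and any $\theta>0$, the function $\pi(1-4q_1)$ is below 1 at $\pi=1$ and tends to infinity. A solution exists although the system is not MS stabilizable.

### 5.3 Sharpness of the factor in (6)

Fix $\theta>0$ and $0<\kappa'<\kappa=1+\theta$, and choose $b\in(1/\kappa,1/\kappa')$. Take $n=1$, $B=0$, and $Q=\Sigma=1$. Let $A^2=b/\epsilon$ with probability $\epsilon$, and $A=0$ otherwise. Then (6) holds with $\kappa'$ in place of $\kappa$.

As $\alpha=\beta\to\infty$, we have $\mathrm E_qA^2\to\kappa b/(1+\theta\epsilon)$ uniformly in $\Pi\ge1$. The limit exceeds 1 for small $\epsilon$. For such $\epsilon$ and large $\alpha$, the equation $\Pi=1+\Pi\,\mathrm E_qA^2$ has no positive solution.

## 6 Conclusion

This paper gave conditions under which the WSR equations are solvable at prescribed sensitivity parameters. For nondegenerate Gaussian parameters, the RSL equations are solvable for all $\theta<0$ and unsolvable for $\theta>\theta_2$. If the system is also MS stabilizable, they have at least two solutions for $0<\theta<\theta_1$. For RRSL control, a matrix inequality in the first two moments suffices for existence.

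The interval $[\theta_1,\theta_2]$ remains undecided. Convergence of the iteration outside the regime of Theorem 4 is also left open.

## Appendix

### A Supporting results

Completing the square gives, for $\Pi\succeq0$, $G=G_S(\Pi)$, and every $K$,
$$Q+K^\top RK+\mathcal T_{S,K}(\Pi)=F_S(\Pi)+(K-G)^\top(R+\mathrm E_q[B^\top\Pi B])(K-G). \tag{8}$$
In particular, $F_S(\Pi)\succeq Q+G^\top RG$.

For $\eta\in[0,1]$, let $H_\eta$ be the map in (2) with $S(\Pi,L)$ replaced by $\eta S(\Pi,L)$, the second moment of $\sqrt\eta\Lambda$ under $q$. It takes values in $\mathcal X$. Moreover, $H_1=H$ and $H_0\equiv(Q,0)$.

**Lemma 1 (Fixed points).** Let $(\Pi,L)$ be a fixed point of $H_\eta$, and put $S=S(\Pi,L)$.

(a) For every $K$,
$$\Pi=Q+K^\top RL+\eta\,\mathrm E_q[M_K^\top\Pi M_L]. \tag{9}$$

(b) If $P\succeq Q+K^\top RK$ and $\mathcal T_{S,K}(P)\preceq\rho P$ with $\rho\in[0,1)$, then $\Pi\preceq P/(1-\rho)$.

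*Proof.* The fixed-point equations read $\Pi=Q+\eta\mathrm E_q[A^\top\Pi M_L]$ and $RL=\eta\mathrm E_q[B^\top\Pi M_L]$. Substituting $A=M_K+BK$ proves (a). For (b), let $\mu$ be the least number with $\Pi\preceq\mu P$. By (8), $\Pi\preceq(1+\rho\mu)P$. Hence $\mu\le1+\rho\mu$. ∎

We use the classical fixed-point index on the closed convex set $\mathcal X$ (Amann, 1976). It assigns an integer to a continuous map from a relatively open subset of $\mathcal X$ into $\mathcal X$ whose fixed-point set is compact. It has the following properties.

- A constant map on $\mathcal X$ has index 1, and a map without fixed points has index 0.
- The index is additive over disjoint open subsets that together contain all fixed points.
- Suppose that a continuous family of maps is defined on a relatively open subset of $[a,b]\times\mathcal X$, and that its total fixed-point set is compact. Then all slices have the same index.

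The next lemma is the Leray–Schauder principle in this setting.

**Lemma 2 (Continuation).** Suppose that $S(\Pi,L)$ is continuous on $\mathcal X$, and that $\Pi$ is uniformly bounded over the fixed points of $H_\eta$, $0\le\eta\le1$. Then $H$ has index 1 on $\mathcal X$, and the solution set is nonempty and compact.

*Proof.* Since $L^\top RL\preceq\Pi$, the total fixed-point set is bounded. It is closed by continuity. Thus $H_1$ has the index of the constant map $H_0$. ∎

**Lemma 3 (Unimodality).** Let $X$ be independent of $B$, with density $f$ on a $k$-dimensional linear space.

(a) If $f$ is log-concave and $f(0)>0$, then (3) holds with $\nu=k+\log(\sup f/f(0))$.

(b) If $f$ is Gaussian with mean $\bar x$ and covariance $V\succ0$, then (3) holds with $\nu=k+\bar x^\top V^{-1}\bar x/4$.

*Proof.* By a change of variables, it suffices that $r^{\nu-k}f(x/r)$ is nondecreasing in $r$ for each $x$. In (a), put $b=\nu-k\ge0$. For $0<\lambda\le1$, log-concavity gives
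$$f(\lambda x)\ge f(x)^\lambda f(0)^{1-\lambda}\ge e^{-(1-\lambda)b}f(x)\ge\lambda^bf(x),$$
which is the required monotonicity. In (b), differentiate in $r$ and use
$$x^\top\nabla\log f(x)=-x^\top V^{-1}(x-\bar x)\le\bar x^\top V^{-1}\bar x/4.\qquad∎$$

### B Proof of Proposition 1

Fix $q$ with finite second moment $S$. Suppose that $\Pi=F_S(\Pi)\succeq0$, and put $L=G_S(\Pi)$. If a controller has finite cost, then $\mathrm E_q\|x_t\|^2\to0$ because $Q\succ0$. Completing the square at each time and telescoping gives
$$J_\infty(u,x_0)=x_0^\top\Pi x_0+\sum_{t\ge0}\mathrm E_q\big[(u_t+Lx_t)^\top(R+\mathrm E_q[B^\top\Pi B])(u_t+Lx_t)\big].$$
For $u=-Lx$, the same telescoping bounds every partial cost by $x_0^\top\Pi x_0$, so its cost is finite. The minimum is therefore $x_0^\top\Pi x_0$. The term with $t=0$ shows that $-Lx$ is the only feedback that is optimal for all $x_0$. In particular, a solution to (2) solves Problem 1.

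Conversely, let $(u_*,J_*,w)$ solve Problem 1, and put $q=wp$. The iterates $F_S^k(0)$ are the optimal $k$-stage cost matrices under $q$. They are nondecreasing and satisfy $x^\top F_S^k(0)x\le J_*(x)$ for every $x$. Hence they converge to a fixed point $\Pi\succeq Q$. The first paragraph gives $J_*(x)=x^\top\Pi x$ and $u_*(x)=-Lx$ with $L=G_S(\Pi)$. The condition on $w$ in Problem 1 gives $S=S(\Pi,L)$, so (2) holds. ∎

### C Proofs of Theorem 1 and Corollary 1

Since $0<e^{\theta Y}\le1$, dominated convergence shows that $S(\Pi,L)$ is continuous. By Lemma 2, it suffices to prove the stated bounds at every fixed point of $H_\eta$.

Define the inner product $\langle U,V\rangle:=\operatorname{tr}(\Sigma U^\top\Pi V)$, with norm $\|\cdot\|_\Pi$. Then $Y=\|M_L\|_\Pi^2$. Put $y:=\mathrm E_qY$ and $c_K:=\operatorname{tr}(\Sigma K^\top RK)$. Multiplying (9) by $\Sigma$ and taking traces, for a general gain and for the gain $L$, gives
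$$s-s_Q=\operatorname{tr}(\Sigma K^\top RL)+\eta\,\mathrm E_q\langle M_K,M_L\rangle=c_L+\eta y. \tag{10}$$

*Case (i).* Here $C$ denotes constants that depend only on $f$ and $\Sigma$. Let $f\ge c_0>0$ on $\{\|\Lambda\|\le r_0\}$, and put $\phi:=e^{\theta Y}$. Since $Y$ is a nonnegative quadratic form in $\Lambda$, we have $\phi(r\Lambda)\le\phi(\Lambda)$ for $r\ge1$. Hence, for $j\ge0$,
$$\int_{\|\Lambda\|\le2^jr_0}\phi\le2^{jd}\int_{\|\Lambda\|\le r_0}\phi\le2^{jd}Z/c_0.$$
Summing over dyadic shells gives
$$\int(1+\|\Lambda\|)^{-d-\varepsilon}\phi(\Lambda)\,d\Lambda\le CZ. \tag{11}$$
The envelope of $f$ and (11) imply $\mathrm E_q\|\Lambda\|^2\le C$.

Next, the inequality $v\le e^{v/2}$ gives $|\theta|Y\phi(\Lambda)\le\phi(\Lambda/\sqrt2)$. Integrate this against the envelope of $f$, substitute $\Lambda=\sqrt2\Lambda'$, and apply (11). The result is $|\theta|y\le C$.

Finally, $\|A\|_\Pi^2\le Cs\|A\|^2$. Equation (10) with $K=0$ and the Cauchy–Schwarz inequality yield
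$$s-s_Q\le C\sqrt{s/|\theta|}\le\frac s2+\frac{C^2}{2|\theta|},$$
which proves the bound.

*Case (ii).* We use a dilation argument of virial type. Apply (3) to
$$g(X,B)=\exp\big(\theta\|X+N(B)+B(K-L)\|_\Pi^2\big),$$
which equals $e^{\theta Y}$. The derivative of $g(rX,B)$ in $r$ is bounded by a constant times the integrable function $\|X\|$. We may therefore differentiate at $r=1$ and obtain $Z(\nu+2\theta\,\mathrm E_q\langle X,M_L\rangle)\ge0$. Thus
$$\mathrm E_q\langle X,M_L\rangle\le\frac{\nu}{2|\theta|}.$$
If $K=0$ and $N=0$, (10) gives $s\le s_Q+\nu/(2|\theta|)$.

In general, $M_K=X+N(B)$ and $\|N(B)\|_\Pi^2\le\gamma^2s$. Both equalities in (10) then give
$$s-s_Q\le\frac{\nu}{2|\theta|}+\sqrt{c_Kc_L}+\gamma\sqrt{s\,\eta y}\le\frac{\nu}{2|\theta|}+\frac{c_K+\gamma^2s}{2}+\frac{s-s_Q}{2}.$$
This is (4), and Theorem 1 follows.

*Corollary 1.* Stabilizability of a pair is an open condition, and the support of $A$ is convex. We may thus take $A_0$ in its relative interior. Choose $K$ so that $N:=A_0-BK$ is Schur stable. There are $\Sigma\succ0$ and $\gamma<1$ with $N\Sigma N^\top\preceq\gamma^2\Sigma$. Lemma 3 applied to $X=A-A_0$ verifies Assumption 1 (ii).

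Conversely, any solution satisfies
$$\Pi\succ\mathrm E_q[M_L^\top\Pi M_L]\succeq(\mathrm E_qM_L)^\top\Pi\,\mathrm E_qM_L.$$
Hence $(\mathrm E_qA,B)$ is stabilizable, and $\mathrm E_qA$ belongs to the closed convex support of $A$. ∎

### D Proof of Theorem 2

*Existence of the constants in (5).* Put $V_x:=x^\top M_K^\top PM_Kx$ for $x^\top Px=1$. Stabilizability gives $K$ and $P$ with $\mathrm EV_x\le\rho_0<1$ for all such $x$. Scaling ensures $P\succeq Q+K^\top RK$. We have $V_x\le C\|\Lambda\|^2$, and $\delta I\in\mathcal D$ for some $\delta>0$. The inequality $e^v\le1+v+v^2e^v/2$ for $v\ge0$ gives $\log\mathrm Ee^{\tau V_x}\le\tau\rho_0+O(\tau^2)$ uniformly in $x$. This proves (5) for small $\tau$.

*Entropy bound.* At a solution with $\theta\ge0$, the relative entropy of $q$ with respect to $p$ is $\mathrm E_q\log w=\theta y-\log Z\ge0$. We have $Z\ge1$. Identity (10), which holds for either sign of $\theta$, gives $y\le s-s_Q$. Therefore
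$$\log Z\le\theta(s-s_Q),\qquad\mathrm E_q\log w\le\theta s. \tag{12}$$

*Proof of (ii).* Let $v$ be a unit eigenvector for the largest eigenvalue of $\Sigma^{1/2}\Pi\Sigma^{1/2}$. That eigenvalue is at least $s/n$. With $a=\Sigma^{-1/2}v$ and $b=\Sigma^{1/2}v$,
$$Y\ge\frac sn(a^\top M_Lb)^2=\frac sn\big(\operatorname{tr}(U^\top\Lambda)\big)^2,\qquad U:=a\,[\,b^\top\ \ {-b^\top L^\top}\,].$$
Since $\|U\|\ge\|a\|\|b\|\ge a^\top b=1$, we obtain $p(Y\ge2s)\ge e^{-\ell}$. Thus $\log Z\ge2\theta s-\ell$, and (12) gives $\theta(s+s_Q)\le\ell$. As $s\ge s_Q$, statement (ii) follows.

*Compactness.* Under Assumption 2, the set
$$\mathcal O:=\{(\theta',\Pi,L)\in[0,\infty)\times\mathcal X:Z<\infty\}$$
is relatively open. Each $W\in\mathcal D$ satisfies $W+\delta I\in\mathcal D$ for some $\delta>0$. Dominated convergence therefore shows that $S$ is finite and continuous on $\mathcal O$.

Consider a sequence of solutions with bounded $\theta'$ and $s$. The gains are bounded because $L^\top RL\preceq\Pi$, and $Z$ is bounded by (12). By Fatou's lemma, every limit point lies in $\mathcal O$. By continuity, it is a solution. Hence the solutions with $\theta'$ in a compact interval and $s$ at most a given constant form a compact set.

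*Proof of (i).* Fix $\theta\in(0,\theta_1)$, and put $s_1:=\tau(1-\rho)/(2\theta)$. Consider a solution at $\theta'\in[0,\theta]$ with $s\le s_1$. We use the entropy inequality $\mathrm E_qg\le\mathrm E_q\log w+\log\mathrm Ee^g$, which follows from Jensen's inequality and is standard in robust control (Petersen et al., 2000). With $g=\tau V_x$, (5) and (12) give
$$\mathcal T_{S,K}(P)\preceq\Big(\rho+\frac{\theta's}{\tau}\Big)P\preceq\frac{1+\rho}{2}P.$$
Lemma 1 (b) and $\theta<\theta_1$ now yield
$$\Pi\preceq\frac{2P}{1-\rho},\qquad s\le\frac{2\operatorname{tr}(\Sigma P)}{1-\rho}<s_1. \tag{13}$$
Thus no solution with $\theta'\in[0,\theta]$ has $s=s_1$. The solutions with $s<s_1$ form a compact set, so the index on the slice of $\mathcal O\cap\{s<s_1\}$ is independent of $\theta'\in[0,\theta]$.

At $\theta'=0$, we have $q=p$, and (5) gives $\mathcal T_{S,K}(P)\preceq\rho P$ by Jensen's inequality. By Lemma 1 (b), all fixed points of $H_\eta$ have $s<s_1$. Lemma 2 shows that the index is 1. A solution with $s<s_1$ therefore exists at $\theta$, and it satisfies (13).

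*Proof of (iii).* By (ii), all solutions with $\theta'\ge\theta$ have $s\le\ell/\theta$, and there are none for $\theta'>\theta_2$. Compactness and homotopy invariance show that the index on the whole slice of $\mathcal O$ at $\theta$ is 0. There is no fixed point with $s=s_1$, and the part with $s<s_1$ has index 1. The part with $s>s_1$ thus has index $-1$ and contains a solution. ∎

### E Proofs of Theorem 3 and Corollary 2

*Statement (i).* Suppose that fixed points $(\Pi_k,L_k)$ of $H_{\eta_k}$ satisfy $\|\Pi_k\|\to\infty$. Along a subsequence, $S_k:=S(\Pi_k,L_k)$ converges to a stabilizable $S$. Choose $K$ and $P\succeq Q+K^\top RK$ with $\mathcal T_{S,K}(P)\prec P$. For some $\rho<1$ and all large $k$, we have $\mathcal T_{S_k,K}(P)\preceq\rho P$. Lemma 1 (b) bounds $\Pi_k$, which is a contradiction. Lemma 2 now applies.

*Statement (ii).* In the definition of $\mathcal W_\kappa$, the normalization $\mathrm Ew=1$ forces $a\in[1/\kappa,1]$. Any sequence in $\mathcal W_\kappa$ thus has a subsequence along which $a$ converges and $w$ converges weak-star in $L^\infty(p)$. The limit belongs to $\mathcal W_\kappa$. Since $\|\Lambda\|^2$ is integrable, the second moments generated by $\mathcal W_\kappa$ form a compact set. Sufficiency follows from (i).

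For necessity, take the desired weight at $\theta$ to be a fixed $w\in\mathcal W_\kappa$. A solution satisfies $\mathcal T_{S,L}(\Pi)\prec\Pi$, so $wp$ is stabilizable.

*Corollary 2.* The RRSL weight belongs to $\mathcal W_\kappa$, and $S(\Pi,L)$ is continuous by dominated convergence. The sufficiency argument above also covers $\theta=0$. It remains to show that every $wp$ with $w\in\mathcal W_\kappa$ is stabilizable. Under (6), this follows from $w\le\kappa$.

For (7), the inequality $\mathrm E[(\kappa a-w)(w-a)]\ge0$ gives the Kantorovich-type bound
$$1+\chi^2:=\mathrm Ew^2\le(\kappa+1)a-\kappa a^2\le\frac{(\kappa+1)^2}{4\kappa},$$
where $\chi\ge0$. Fix $x$, and put $\bar v=P^{1/2}\bar M_Kx$, $\tilde v=P^{1/2}\tilde M_Kx$, and $\sigma^2=\mathrm E\|\tilde v\|^2$. Then $\|\mathrm E[w\tilde v]\|=\|\mathrm E[(w-1)\tilde v]\|\le\chi\sigma$. Consequently,
$$\mathrm E[w\|\bar v+\tilde v\|^2]\le\|\bar v\|^2+2\chi\sigma\|\bar v\|+\kappa\sigma^2\le(1+\chi^2)\|\bar v\|^2+(\kappa+1)\sigma^2.$$
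Thus (7) implies $\mathrm E[wM_K^\top PM_K]\prec P$. ∎

### F Proof of Theorem 4

Write $H^\theta$ for the map in (2). The RRSL weight tends to 1 uniformly as $\theta\to0$. Hence there are $K$, $P\succeq Q+K^\top RK$, and $\rho<1$ such that $\mathcal T_{S(\Pi,L),K}(P)\preceq\rho P$ for all $(\Pi,L)$ and all small $|\theta|$.

By (8), the least numbers $\mu_k$ with $\Pi_k\preceq\mu_kP$ satisfy $\mu_{k+1}\le1+\rho\mu_k$. Therefore the compact convex set
$$\mathcal Z:=\{(\Pi,L):Q+L^\top RL\preceq\Pi\preceq2P/(1-\rho)\}$$
is invariant, every trajectory enters it, and it contains all solutions.

First let $\theta=0$, so that $S$ is constant. By (8), the derivative of $F_S$ at $\Pi_j$ is $\mathcal T_{S,L_{j+1}}$. There is $\delta\in(0,1)$ such that every trajectory in $\mathcal Z$ satisfies
$$\mathcal T_{S,L_{j+1}}(\Pi_j)\preceq\Pi_{j+1}-Q\preceq(1-\delta)\Pi_{j+1}.$$
The derivative of $F_S^k$ at $\Pi_0$ is thus order preserving and maps $\Pi_0\succeq Q$ to a matrix bounded by $(1-\delta)^k\Pi_k$. Its norm is $O((1-\delta)^k)$ uniformly on $\mathcal Z$. The same bound holds for the derivative of $L_k=G_S(\Pi_{k-1})$. Fix $k$ such that the derivative of $(H^0)^k$ has norm at most $1/4$ on $\mathcal Z$.

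On $\mathcal Z$, we have $|w_{\rm d}-1|\le C|\theta|$. The derivative of $w_{\rm d}$ in $(\Pi,L)$ is bounded by $C|\theta|(1+\|\Lambda\|^2)$, because the sigmoid has a bounded derivative. The finite fourth moment permits differentiation of $S(\Pi,L)$ under the expectation. It follows that $H^\theta\to H^0$ uniformly on $\mathcal Z$, together with first derivatives.

For small $|\theta|$, the derivative of $(H^\theta)^k$ therefore has norm at most $1/2$ on the convex set $\mathcal Z$. The contraction principle gives a unique fixed point of $H^\theta$ and geometric convergence to it. ∎
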